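\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\aS}{\mathsf{S}}
\newcommand{\aR}{\mathsf{R}}
\newcommand{\aC}{\mathsf{C}}
\newcommand{\aD}{\mathsf{D}}
\newcommand{\aX}{\mathsf{X}}
\newcommand{\aY}{\mathsf{Y}}

\title{The Need for Randomization in Multiplayer Bandit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Bayesian learner who faces a discounted bandit alone never needs to randomize, because pulling the arm of largest Gittins index is optimal. Br\^anzei and Peres asked whether pure strategies, and index rules, remain optimal when two learners see each other's actions but not each other's rewards. We answer both questions negatively. We treat (A) competing players, whose game is zero-sum, (B) partially competing players, and (C) neutral players. Our main result shows that competing players need an unbounded amount of randomization, at every discount factor and with a single risky arm. For an explicit instance in which that arm has mean $0$ or $q$, every optimal strategy leaves a worthless arm at a random time whose most likely value has probability $\Theta(q)$. Every optimal strategy therefore mixes $\Omega(1/q)$ pure strategies. In~(B), pure Nash equilibria can fail to exist under the uniform prior, however weak the competition. In~(C), they can fail to exist with two risky arms. Finally, for every discount factor we construct three arms such that competing players have a pure optimal strategy for each pair, but the optimal first moves form a cycle. No index can produce these strategies.
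\end{abstract}

\section{Introduction}

The discounted Bayesian multi-armed bandit is a basic model of the trade-off between exploration and exploitation. Gittins and Jones \cite{gittins1974} solved it for one player: each arm receives an index that depends on that arm alone, and pulling an arm of largest index is optimal. Rothschild \cite{rothschild1974} raised the question of what happens when several learners can watch one another, and Aoyagi \cite{aoyagi1998} studied it in a model with public actions and private rewards.

This kind of feedback is common. A firm sees which product its rival sells but not what the rival earns from it. Each action is then both an experiment and a message. A player who stays on an uncertain arm suggests that it has paid off, and a player who leaves suggests that it has not. If the players are rivals, each may want to send the wrong message. This is a reason to doubt that the deterministic solution of the one-player problem survives.

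Br\^anzei and Peres \cite{branzei2021} introduced a model that covers competing, neutral and cooperating players. They showed that competing players explore less than a single player and that cooperating players explore more. Among their open questions \cite[Section~7]{branzei2021} are the following two.
\begin{enumerate}
\item Can competing and neutral players always play optimally with pure strategies, or must they sometimes randomize?
\item With several risky arms, when optimal pure strategies exist, do they come from an analogue of the Gittins index?
\end{enumerate}
The closest subsequent work we know of is by Renault, Solan and Vieille \cite{renault2025}, on neutral players who move in turns. Appendix~\ref{sec:related} reviews this and other related work.

\paragraph{Our Contributions.}
We answer the first question for both kinds of players. For competing players and every discount factor, no fixed number of pure strategies suffices, and on our instances we determine the min-entropy of the first switching time up to an additive constant (Theorem~\ref{thm:A}). Pure Nash equilibria can also fail to exist at every intermediate level of competition (Theorem~\ref{thm:B}) and for neutral players (Theorem~\ref{thm:C}). We answer the second question with a cycle of three arms in the competing game (Theorem~\ref{thm:cycle}). All instances have independent Bernoulli arms, as in \cite{branzei2021}.

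\section{Preliminaries}
\label{sec:prelim}

\paragraph{Two-player bandits.}
There are finitely many arms. Their means are drawn once, independently, from known priors on $[0,1]$. In each round $t=0,1,\dots$, Alice and Bob each pull an arm, simultaneously. Each receives a Bernoulli reward with the mean of the arm pulled, and rewards are independent given the means. There are no collisions. A player observes her own reward and the other player's action. We call a reward of $1$ a \emph{success} and a reward of $0$ a \emph{failure}.

\paragraph{Utilities and strategies.}
Fix a discount factor $\beta\in(0,1)$ and let $\Gamma_A,\Gamma_B$ be the players' discounted total rewards. Given a cooperation parameter $\lambda\in[-1,1]$, Alice maximizes $\E[\Gamma_A+\lambda\Gamma_B]$ and Bob maximizes $\E[\Gamma_B+\lambda\Gamma_A]$. A \emph{pure strategy} maps a player's observations to her next action. A \emph{mixed strategy} uses a private random \emph{seed} to select a pure strategy.

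\paragraph{Notation.}
We write $L=1/(1-\beta)$, and $\E[Z;E]$ for $\E[Z\mathbf 1_E]$. A \emph{one-armed} instance has a safe arm $\aS$ of known mean $p$ and a risky arm $\aR$ of unknown mean $\theta$. In such an instance $A_t,B_t\in\{0,1\}$ indicate whether Alice and Bob pull $\aR$ in round $t$. Alice's \emph{lead} from round $t$ is
\[
\Lambda_t=\sum_{j\ge t}\beta^{j-t}(A_j-B_j),
\qquad\text{so that}\qquad
\E[\Gamma_A-\Gamma_B]=\E[(\theta-p)\Lambda_0].
\]
We write $\Pp_x$ and $\E_x$ for probability and expectation given $\theta=x$.

\paragraph{Two elementary tools.}
A player \emph{copies} if in each round she repeats her opponent's previous action. Bounding payoffs by copying is a device of \cite{branzei2021}.

\begin{lemma}[Copying]\label{lem:copy}
Suppose Alice copies in all rounds after $t$. Then $\Lambda_t\in[0,1]$ if $A_t=1$, and $\Lambda_t\in[-1,0]$ if $A_t=0$.
\end{lemma}

\begin{lemma}[Short-horizon optimality]\label{lem:short}
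Let $\lambda\in[-1,0]$ and consider a pure Nash equilibrium. Condition on observations that a player reaches with positive probability at the start of round $t$, and discount to round $t$.
\begin{enumerate}
\item[(a)] The posterior mean of the arm she pulls is within $2\beta L$ of the largest posterior mean.
\item[(b)] No deviation raises her expected utility from rounds $t$ and $t+1$ by more than $2\beta^2L$.
\end{enumerate}
\end{lemma}

\section{Problem Setting}
\label{sec:setting}

\paragraph{Levels of competition.}
\textbf{Problem A (competing players):} $\lambda=-1$. \textbf{Problem B (partially competing players):} $-1<\lambda<0$. \textbf{Problem C (neutral players):} $\lambda=0$.

\paragraph{Solution concepts.}
Problem A is a symmetric zero-sum game. It has value $0$ and optimal mixed strategies \cite{branzei2021,sion1958}. A strategy is \emph{optimal} if it earns expected utility at least $0$ against every opponent. In Problems B and C we use Nash equilibrium and allow asymmetric profiles. Ruling out pure Nash equilibria also rules out pure equilibria under every refinement.

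\paragraph{Why a tempting bluff is not enough.}
A player who acts on rewards she has not seen may later have to take an action that exposes the bluff. In a Nash equilibrium her opponent can then respond arbitrarily, for instance by never revealing anything again. To rule out pure equilibria we need deviations that pay whatever the opponent does off the equilibrium path.

\paragraph{Index rules.}
An \emph{index rule} assigns each arm a real number. This number may depend on $\beta$, $\lambda$, the arm's prior, the rounds in which either player pulled the arm, and the player's own rewards from it. The rule pulls an arm of largest index and breaks ties by the order in which the arms are listed.

\section{Problem A: Competing Players}
\label{sec:A}

For small $q>0$ consider the one-armed instance
\begin{equation}\label{eq:instance}
\Pp(\theta=0)=\Pp(\theta=q)=\tfrac12,
\qquad
p=\frac{q^3}{1+q^2}.
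\end{equation}
One success proves that $\aR$ is the better arm, so the natural decision is how many failures to tolerate. We say that a player \emph{pauses} when she pulls $\aS$. For a given strategy, let $T$ be the round of its first pause against an opponent who always pulls $\aR$. When $\theta=0$ all rewards before round $T$ are failures, so $T$ depends only on the seed. The proof of the following theorem is in Appendix~\ref{apx:A}.

\begin{theorem}[Problem A, Unbounded Randomization]\label{thm:A}
For every $\beta\in(0,1)$ there are constants $c,C,q_0>0$ with the following property. For $q\le q_0$, every optimal strategy in instance~\eqref{eq:instance} satisfies $\Pp_0(T<\infty)=1$ and
\[
cq\;\le\;\max_{n\ge0}\,\Pp_0(T=n)\;\le\;Cq .
\]
In particular, no mixture of fewer than $1/(Cq)$ pure strategies is optimal.
\end{theorem}

\paragraph{Discussion.}
Suppose that Bob, having seen only failures, pauses in round $n$ with substantial probability. An Alice who has also seen only failures has two ways to exploit this. She can pause in round $n-1$ and save a pull that Bob is about to waste. Or she can keep pulling through round $n$, so that Bob takes her for a successful player and is drawn back to the risky arm. The proof shows that Bob cannot deter both deviations unless his probability of first pausing in round $n$ is $O(q)$. This is the scale at which one extra sample can compensate for them.

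\begin{remark}[Randomization on the equilibrium path]
The theorem says that under $\theta=0$ the min-entropy of $T$ is $\log(1/q)+O(1)$. In optimal play the first pause occurs at the minimum of two independent times of this kind. The randomization is thus visible in actual play, and cannot be confined to threats that are never carried out.
\end{remark}

\section{Problem B: Partially Competing Players}
\label{sec:B}

Randomization can also be necessary for a standard prior and an arbitrarily weak rivalry. The next result includes $\lambda=-1$ and is proved in Appendix~\ref{apx:B}.

\begin{theorem}[Problem B, Uniform Prior]\label{thm:B}
Let $\lambda\in[-1,0)$ and let $\theta$ be uniform on $[0,1]$. For all sufficiently small $\beta$ there is a nonempty open interval of values of $p$ for which the one-armed game has no pure Nash equilibrium.
\end{theorem}

\paragraph{Discussion.}
We choose $p$ so that a player is almost indifferent after $n$ failures. If she is expected to pause at that point, then continuing makes an unsuccessful opponent waste a pull. If she is expected to continue, then continuing misleads nobody and only buys one sample. The wasted pull is worth more than $n/4$ times as much as the sample. For $n\ge4/|\lambda|$ we can therefore set the cost of continuing between the two benefits, so that she always prefers the unexpected action.

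\section{Problem C: Neutral Players}
\label{sec:C}

A neutral player gains nothing from her opponent's losses, so a different mechanism is needed. We use two risky arms $\aX$ and $\aY$, with priors
\begin{equation}\label{eq:neutral}
\theta_{\aX}\sim\tfrac19\,\delta_0+\tfrac89\,\mathrm{Beta}(3,1),
\qquad
\theta_{\aY}\in\Bigl\{0,\ \tfrac23+\tfrac{\beta}{50}\Bigr\},
\quad
\E\,\theta_{\aY}=\tfrac47-\tfrac{\beta}{50}.
\end{equation}
The proof for this section is in Appendix~\ref{apx:C}.

\begin{theorem}[Problem C, No Pure Equilibrium]\label{thm:C}
Let $\lambda=0$. For all sufficiently small $\beta$, instance~\eqref{eq:neutral} has no pure Nash equilibrium.
\end{theorem}

\paragraph{Discussion.}
With positive probability, after two rounds Alice holds one private sample of $\aX$ and Bob holds one private sample of $\aY$. A player's next action may or may not reveal that sample, and this changes which arm the other player would rather test. Alice's best response reveals her sample exactly when Bob hides his. Bob's best response reveals his sample exactly when Alice reveals hers. The players thus face a game of matching pennies, although neither cares about the other's reward.

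\begin{remark}[Cooperating players]
For $\lambda=1$ a pure equilibrium always exists. The common utility is continuous on the set of pairs of pure strategies, which is compact in the product topology, and any maximizer is an equilibrium.
\end{remark}

\section{Index Rules: A Cycle of Three Arms}
\label{sec:index}

The results above exclude deterministic rules that work on all instances. The second question of \cite{branzei2021} asks for less, namely an index that works whenever pure optimal strategies exist. We show that this also fails.

Fix $\beta$, let $\alpha,\varepsilon>0$ be small, and put
\[
\xi=1+\beta\alpha-\frac{\beta^2\alpha}{4},
\qquad
\eta=\frac{1+\beta\alpha-\beta^2\alpha/2}{1+\beta}.
\]
The \emph{safe} arm $\aS$ has known mean $1-\eta\varepsilon$. The \emph{conclusive} arm $\aC$ has mean $0$ with probability $\xi\varepsilon$, and mean $1$ otherwise. The \emph{doubtful} arm $\aD$ has mean $\alpha$ with probability $\varepsilon/(1-\alpha)$, and mean $1$ otherwise.

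\begin{algorithm}[H]
\caption{Pure strategies for the three pairs of arms}
\label{alg:pairs}
\begin{algorithmic}[1]
\State \textbf{Pair $\{\aS,\aC\}$.} Pull $\aS$ until the opponent first pulls $\aC$, say in round $t$. Pull $\aS$ in round $t+1$ as well, and copy from round $t+2$ on.
\State \textbf{Pair $\{\aC,\aD\}$.} Pull $\aC$ in round $0$. After a success pull $\aC$ forever, and after a failure pull $\aD$ forever.
\State \textbf{Pair $\{\aD,\aS\}$.} Pull $\aD$ in round $0$. After any own failure on $\aD$, pull $\aS$ forever. Until then, keep pulling $\aD$ if the opponent began with $\aS$, and copy if the opponent began with $\aD$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Cyclic First Moves]\label{thm:cycle}
Let $\lambda=-1$. For every $\beta\in(0,1)$ there are $\alpha,\varepsilon>0$ such that the three strategies of Algorithm~\ref{alg:pairs} are optimal. Moreover, every optimal strategy almost surely begins with $\aS$ on $\{\aS,\aC\}$, with $\aC$ on $\{\aC,\aD\}$, and with $\aD$ on $\{\aD,\aS\}$.
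\end{theorem}

\begin{corollary}[No Index]\label{cor:index}
For $\lambda=-1$ and every $\beta\in(0,1)$, no index rule is optimal on all two-arm instances that have a pure optimal strategy.
\end{corollary}

\paragraph{Discussion.}
A competing player profits from information only until her opponent has it too. Against the safe arm, a player on $\aD$ profits from two samples in succession. Against $\aC$, the opponent knows the better arm after one round, and the second sample of $\aD$ brings no advantage. The worth of an arm therefore depends on the arm it is paired with. The proofs are in Appendix~\ref{apx:index}.

\section{Conclusions}

When bandit learners observe each other's actions, optimal play need not be deterministic. Competing players may have to mix arbitrarily many pure strategies, at any discount factor. Pure equilibria can fail to exist for every $\lambda\in[-1,0]$. When competing players do have pure optimal strategies, those strategies need not rank the arms consistently.

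\paragraph{Future work.}
Our neutral example uses two risky arms, and we do not know whether neutral players always have a pure Nash equilibrium in the one-armed case. Theorems~\ref{thm:B} and~\ref{thm:C} are proved only for small discount factors. We have also not resolved the conjecture of \cite{branzei2021} that a single threshold in $p$ determines whether competing players explore.

\begin{thebibliography}{99}

\bibitem{aoyagi1998}
M.~Aoyagi.
Mutual observability and the convergence of actions in a multi-person two-armed bandit model.
\emph{Journal of Economic Theory}, 82:405--424, 1998.

\bibitem{aumann1995}
R.~J. Aumann and M.~Maschler.
\emph{Repeated Games with Incomplete Information}.
MIT Press, 1995.

\bibitem{banks1994}
J.~S. Banks and R.~K. Sundaram.
Switching costs and the Gittins index.
\emph{Econometrica}, 62, 1994.

\bibitem{bolton1999}
P.~Bolton and C.~Harris.
Strategic experimentation.
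\emph{Econometrica}, 67, 1999.

\bibitem{bonatti2015}
A.~Bonatti and J.~H\"orner.
Learning to disagree in a game of experimentation.
Cowles Foundation Discussion Paper 1991, 2015.

\bibitem{branzei2021}
S.~Br\^anzei and Y.~Peres.
Multiplayer bandit learning, from competition to cooperation.
In \emph{Conference on Learning Theory}, 2021. arXiv:1908.01135.

\bibitem{gittins1974}
J.~C. Gittins and D.~M. Jones.
A dynamic allocation index for the sequential design of experiments.
In \emph{Progress in Statistics}. North-Holland, 1974.

\bibitem{heidhues2015}
P.~Heidhues, S.~Rady, and P.~Strack.
Strategic experimentation with private payoffs.
\emph{Journal of Economic Theory}, 159, 2015.

\bibitem{keller2005}
G.~Keller, S.~Rady, and M.~Cripps.
Strategic experimentation with exponential bandits.
\emph{Econometrica}, 73, 2005.

\bibitem{murto2011}
P.~Murto and J.~V\"alim\"aki.
Learning and information aggregation in an exit game.
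\emph{Review of Economic Studies}, 78, 2011.

\bibitem{renault2025}
J.~Renault, E.~Solan, and N.~Vieille.
Strategic experimentation with private payoffs.
arXiv:2512.06180, 2025.

\bibitem{rosenberg2007}
D.~Rosenberg, E.~Solan, and N.~Vieille.
Social learning in one-arm bandit problems.
\emph{Econometrica}, 75, 2007.

\bibitem{rothschild1974}
M.~Rothschild.
A two-armed bandit theory of market pricing.
\emph{Journal of Economic Theory}, 9, 1974.

\bibitem{sion1958}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8, 1958.

\end{thebibliography}

\appendix

\section{Related Works}\label{sec:related}

\paragraph{Strategic experimentation.}
Bolton and Harris \cite{bolton1999} and Keller, Rady and Cripps \cite{keller2005} study neutral players whose actions and rewards are both public. The risky arm in~\eqref{eq:instance}, on which one success is conclusive, is the discrete-time version of the arm in \cite{keller2005}. Heidhues, Rady and Strack \cite{heidhues2015} consider such an arm with private rewards and cheap talk. Renault, Solan and Vieille \cite{renault2025} consider it with private rewards and neutral players who move in turns. As we understand their results, pure equilibria can fail to exist there once off-path behavior is restricted by a refinement.

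\paragraph{Randomized stopping.}
Rosenberg, Solan and Vieille \cite{rosenberg2007} and Murto and V\"alim\"aki \cite{murto2011} study learning from others when leaving the risky arm is irreversible. The symmetric equilibrium of \cite{murto2011} has random exit times. Bonatti and H\"orner \cite{bonatti2015} obtain a unique equilibrium with random stopping times when actions are hidden and outcomes are public. These papers concern neutral players. Randomizing to conceal information in a zero-sum game goes back at least to the work collected in \cite{aumann1995}.

\paragraph{Nonexistence of indices.}
Banks and Sundaram \cite{banks1994} showed that one-player bandits with switching costs admit no optimal index, by exhibiting comparisons that no index can reconcile. Corollary~\ref{cor:index} follows the same logic, with competition as the source of the inconsistency.

\paragraph{Positioning of our contribution.}
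The model, the two questions and the copying device come from Br\^anzei and Peres \cite{branzei2021}. The first strategy in Algorithm~\ref{alg:pairs} is the one in the proof of their Theorem~1. In their model moves are simultaneous and a player may return to an arm she has left. Our nonexistence results allow for this and place no restriction on off-path play. We are not aware of an earlier lower bound on the amount of randomization in this game.

\section{Proofs}
\label{apx:proofs}

\subsection{Proofs of Lemmas~\ref{lem:copy} and~\ref{lem:short}}

If $A_{j+1}=B_j$ for all $j\ge t$, then $\Lambda_t=A_t-(1-\beta)\sum_{j\ge t}\beta^{j-t}B_j$. The subtracted term lies in $[0,1]$, which proves Lemma~\ref{lem:copy}.

For Lemma~\ref{lem:short}, the utility of one round lies in $[-1,1]$. A deviation therefore loses at most $2\beta L$ after round $t$, and at most $2\beta^2L$ after round $t+1$. It does not affect the opponent's action in round $t$. Both claims follow. \hfill$\square$

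\subsection{Proof of Theorem~\ref{thm:A}}
\label{apx:A}

Constants in $O(\cdot)$ depend only on $\beta$, and $q$ is sufficiently small in terms of $\beta$. Put $r=1-q$ and $G=(q-p)/p=q^{-2}$. After division by $p/2$, Alice's utility is
\[
G\,\E_q[\Lambda_0]-\E_0[\Lambda_0].
\]
Let $\sigma$ be optimal. Then $(\sigma,\sigma)$ is a Nash equilibrium. Draw each player's seed and reward sequences in advance, and let $T^A,T^B$ be their copies of $T$. These are independent given $\theta$, and both players pull $\aR$ before round $\min(T^A,T^B)$. Define
\[
a_t=\Pp_0(T=t),\qquad u_t=\Pp_0(T\ge t),\qquad b_t=\Pp_q(T=t),\qquad v_t=\Pp_q(T\ge t).
\]

The \emph{type} of a player who has pulled $\aR$ in all rounds before $t$ consists of her seed and her $t$ rewards. She is \emph{informed} if one of these rewards is a success, and \emph{uninformed} otherwise. Under $\Pp_q$, the informed types with $T\ge t$, with $T=t$ and with $T>t$ have respective masses
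\[
z_t=v_t-u_tr^t,\qquad s_t=b_t-a_tr^t,\qquad y_t=z_t-s_t=v_{t+1}-u_{t+1}r^t .
\]
We do not assume that informed players always pull $\aR$, so $s_t$ may be positive.

\paragraph{Step 1: continuation values.}
Suppose Bob uses $\sigma$ and Alice has pulled $\aR$ in all rounds before $t$. A \emph{plan} is a possibly randomized rule for her actions from round $t$ on, based on what she observes from round $t$ on. For an event $E$ determined by $T^B$, the payoff of a plan on $E$ is
\[
G\,\E_q[\Lambda_t;E]\quad\text{for an informed type},
\qquad
Gr^t\,\E_q[\Lambda_t;E]-\E_0[\Lambda_t;E]\quad\text{for an uninformed type}.
\]
Given $\theta$, Alice's type is independent of Bob's type and of all future rewards. These expressions are therefore her contributions to utility, discounted to round $t$, per unit of $\Pp_q$-mass and per unit of $\Pp_0$-mass respectively. We name their suprema as follows.
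\begin{center}
\begin{tabular}{lcc}
\toprule
 & informed & uninformed\\
\midrule
$E=\{T^B\ge t\}$, all plans & $I_t$ & $V_t$\\
$E=\{T^B=t\}$, plans that pull $\aR$ in round $t$ & $e_t$ & $f_t$\\
\bottomrule
\end{tabular}
\end{center}
Always pulling $\aR$, together with $|\Lambda_t|\le L$, gives
\begin{equation}\label{eq:informed}
I_t\ge0,\qquad Gb_t\le e_t\le LGb_t .
\end{equation}
Now consider the plans that begin with $\aR\aR$, with $\aR$, with $\aS$ and with $\aS\aS$, and then copy. By Lemma~\ref{lem:copy} they give, in that order,
\begin{equation}\label{eq:copy}
f_t\ge-2a_t,\qquad V_t\ge-1,\qquad V_t\ge-Gr^t,\qquad V_t\ge u_{t+1}-2Gr^t .
\end{equation}

Since $\sigma$ is a best response to itself, almost every type with $T^A\ge t$ attains $I_t$ or $V_t$. Almost every type with $T^A>t$ attains $e_t$ or $f_t$ on $\{T^B=t\}$, because Alice observes this event in round $t$ and can alter her later play on it alone.

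Consider an uninformed type that pulls $\aR$ in round $t$. Splitting her payoff according to Bob's action and her own reward gives
\begin{equation}\label{eq:bellman}
V_t\ \ge\ f_t+\beta\bigl(V_{t+1}+qr^tI_{t+1}\bigr)\ \ge\ f_t+\beta V_{t+1}.
\end{equation}
The first inequality is an equality if $u_{t+1}>0$, since pulling $\aR$ is then optimal for that type.

Exchanging the players reverses the sign of the lead. Hence Alice's equilibrium payoff is zero on $\{T^A\ge t,\,T^B\ge t\}$ and on $\{T^A=T^B=t\}$, and her payoffs on $\{T^A=t<T^B\}$ and $\{T^B=t<T^A\}$ are opposite. This gives
\begin{align}
u_tV_t+z_tI_t&=0,\label{eq:sym1}\\
a_tV_t+s_tI_t&=-(u_{t+1}f_t+y_te_t).\label{eq:sym2}
\end{align}
By~\eqref{eq:sym1}, $V_t\le0$ whenever $u_t>0$. The last bound in~\eqref{eq:copy} then gives, for all $t$,
\begin{equation}\label{eq:tail}
u_{t+1}\le2Gr^t .
\end{equation}
In particular $\Pp_0(T<\infty)=1$.

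\paragraph{Step 2: pauses are rare when the arm is good.}
Consider the plan that pulls $\aR$ through round $T^B+1$ and then copies. On $\{T^B=j\}$ with $j\ge t$, its lead $\Lambda_t$ lies in $[\beta^{j-t},2\beta^{j-t}]$. On $\{T^B=\infty\}$ its lead is zero. Thus $I_t\ge Gb_t$ and $V_t\ge Gr^tb_t-2\sum_{j\ge t}\beta^{j-t}a_j$. Substituting in~\eqref{eq:sym1},
\[
Gv_tb_t\le2\sum_{j\ge t}\beta^{j-t}a_j .
\]
Summing over $t$ gives $\sum_tv_tb_t\le2Lq^2$. Also $v_tb_t\ge(v_t^2-v_{t+1}^2)/2$. Writing $v_\infty=\Pp_q(T=\infty)$, we obtain
\begin{equation}\label{eq:rare}
\sum_ta_tr^t\le\sum_tb_t=1-v_\infty\le1-v_\infty^2\le4Lq^2 .
\end{equation}

Call round $t$ \emph{late} if $r^t\le5Lq$, and \emph{heavy} if $a_t\ge q$. Every round after a late round is late. If $n$ is heavy, then $r^n\le4Lq$ by~\eqref{eq:rare}, so $n\ge1$ and $n-1$ is late.

Let $t$ be late. Then $z_t\ge y_t\ge1-4Lq^2-5Lq\ge\max(\beta,\frac12)$. From~\eqref{eq:sym1}, \eqref{eq:sym2} and~\eqref{eq:copy} we get
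\begin{equation}\label{eq:late}
I_t\le2,\qquad e_t\le2\bigl(-a_tV_t-u_{t+1}f_t\bigr)\le6a_t .
\end{equation}
We also claim that
\begin{equation}\label{eq:fupper}
f_t\le20L^3q .
\end{equation}
If $a_t=0$, then $f_t=r^te_t\le5Lq\cdot4L^2$ by~\eqref{eq:informed} and~\eqref{eq:rare}. If $a_t>0$, use $V_t\ge f_t+\beta V_{t+1}\ge f_t-\beta Gr^t$ in~\eqref{eq:sym2}. This yields
\[
u_tf_t\le\beta Gr^ta_t-y_te_t\le(\beta-y_t)e_t\le0,
\]
and $u_t>0$, so $f_t\le0$.

\paragraph{Step 3: pausing one round early.}
We show that for every heavy $n$,
\begin{equation}\label{eq:early}
V_{n-1}\ge V_n-f_n-O(q).
\end{equation}

Define two plans starting in round $n-1$. Plan $\kappa_0$ draws a fictitious round-$n$ type from $\Pp_q$, conditioned on being uninformed with $T=n$. Plan $\kappa_1$, needed only if $s_n>0$, draws one conditioned on being informed with $T=n$. Both plans pause in round $n-1$. If Bob also pauses in that round, they pause once more and then copy. Otherwise they continue exactly as the fictitious type would after pausing alone in round $n$, with every round shifted one earlier.

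Evaluate $\kappa_0$ for an uninformed type with weight $a_n$, and $\kappa_1$ for an informed type with weight $s_n/r$. The weighted payoff is at most $a_nV_{n-1}+(s_n/r)I_{n-1}$. In state $0$ the fictitious types have the same weights as the true types with $T=n$. In state $q$ they have $1/r$ times the weights of the true types, and total weight $a_nr^{n-1}+s_n/r=b_n/r$.

On $\{T^B=n-1\}$ the lead lies in $[-1,0]$, so the weighted payoff there is at least $-Gb_nb_{n-1}/r$.

The event $\{T^B\ge n\}$ is determined by Bob's type $\omega$ at the start of round $n-1$. For such a type, take his behavior from round $n-1$ on and shift it one round later. The result is a plan that pulls $\aR$ in round $n$. Let $g(\omega)$ and $h(\omega)$ be the values of $G\,\E_q[\Lambda_n;T^B=n]$ and $\E_0[\Lambda_n;T^B=n]$ when Alice uses this plan against $\sigma$. By the definitions of $e_n$ and $f_n$,
\[
g(\omega)\le e_n,\qquad r^ng(\omega)-h(\omega)\le f_n .
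\]
Put $X_q=\int g\,d\Pp_q$ and $X_0=\int h\,d\Pp_0$, where both integrals run over Bob's types with $T^B\ge n$. By the comparison of weights above, the weighted payoff of $\kappa_0$ and $\kappa_1$ on $\{T^B\ge n\}$ is $-(X_q/r-X_0)$. On these types $\Pp_q-r^n\Pp_0$ is a nonnegative measure of mass $v_n-r^nu_n=z_n$. Hence
\[
X_q-X_0\le u_nf_n+z_ne_n,\qquad X_q\le e_n .
\]

Adding the two events and using $1/r=1+q/r$,
\[
a_nV_{n-1}+\frac{s_n}{r}I_{n-1}\ \ge\ -(u_nf_n+z_ne_n)-\frac qre_n-\frac{Gb_nb_{n-1}}{r}.
\]
By~\eqref{eq:sym2}, the first term on the right equals $a_n(V_n-f_n)+s_n(I_n-e_n)$. By~\eqref{eq:rare}, both $s_n$ and $Gb_nb_{n-1}$ are $O(q^2)$. By~\eqref{eq:late}, $I_{n-1}\le2$ and $e_n\le6a_n$. Therefore
\[
a_nV_{n-1}\ge a_n(V_n-f_n)-O(qa_n+q^2).
\]
Dividing by $a_n\ge q$ proves~\eqref{eq:early}.

Since $u_n>0$, the first inequality of~\eqref{eq:bellman} is an equality at $t=n-1$. With~\eqref{eq:late} and~\eqref{eq:fupper} it gives $V_{n-1}\le\beta V_n+O(q)$. Combining this with~\eqref{eq:early}, every heavy $n$ satisfies
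\begin{equation}\label{eq:flower}
f_n\ge(1-\beta)V_n-O(q).
\end{equation}

\paragraph{Step 4: late continuation values are at least $-O(q)$.}
Let $\rho=\sup\{\max(-V_t,0):t\text{ late}\}$, which is at most $1$. Fix a late $t$. At least one of three cases applies.
\begin{enumerate}
\item[(i)] \emph{Round $t$ is not heavy.} By~\eqref{eq:bellman} and~\eqref{eq:copy}, $V_t\ge-2q-\beta\rho$.
\item[(ii)] \emph{Round $t+1$ is heavy.} By~\eqref{eq:early} and~\eqref{eq:bellman},
\[
V_t\ge V_{t+1}-f_{t+1}-O(q)\ge\beta V_{t+2}-O(q)\ge-\beta\rho-O(q).
\]
\item[(iii)] \emph{Round $t$ is heavy and $t+1$ is not.} By~\eqref{eq:bellman} and~\eqref{eq:flower}, $V_t\ge(1-\beta)V_t+\beta V_{t+1}-O(q)$. Hence $V_t\ge V_{t+1}-O(q)$. Case (i) at $t+1$ now gives $V_t\ge-\beta\rho-O(q)$.
\end{enumerate}
Thus $\rho\le\beta\rho+O(q)$, and so $\rho=O(q)$.

\paragraph{Step 5: the two bounds.}
Let $n$ be heavy. Step~4 and~\eqref{eq:flower} give $V_n\ge-O(q)$ and $f_n\ge-O(q)$. By~\eqref{eq:informed}, \eqref{eq:late} and~\eqref{eq:tail},
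\[
Gr^na_n\le Gb_n\le e_n\le O(q)\,(a_n+u_{n+1})=O(q)\,u_n\le O(q)\cdot2Gr^{n-1}.
\]
Hence $a_n=O(q)$. All other rounds have $a_n<q$, so the upper bound holds.

For the lower bound, \eqref{eq:rare} and Markov's inequality give $\Pp_0(r^T>16Lq^2)\le\frac14$. If $t_1$ is the first round with $r^{t_1}\le q^2/8$, then~\eqref{eq:tail} gives $\Pp_0(T>t_1)\le\frac14$. So with probability at least $\frac12$ we have $rq^2/8\le r^T\le16Lq^2$. At most $2+q^{-1}\log(128L)$ integers satisfy these inequalities, and one of them has probability $\Omega(q)$.

Finally, under $\Pp_0$ a mixture of $k$ pure strategies gives $T$ at most $k$ values. The upper bound forces $k\ge1/(Cq)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:B}}
\label{apx:B}

Put $\ell=-\lambda$, fix an integer $n\ge4/\ell$, and let $p_0=1/(n+2)$. Constants in $O(\cdot)$ now depend only on $n$, and $\beta\to0$. Define
\[
x_k=\E\bigl[(1-\theta)^k(\theta-p)\bigr]=\frac{1}{k+1}\Bigl(\frac1{k+2}-p\Bigr).
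\]
At $p=p_0$ we have $x_n=0$, while $-x_{n+1}$ and $-x_{2n}$ equal, respectively,
\[
z=\frac1{(n+2)^2(n+3)},\qquad F=\frac{n}{(2n+1)(2n+2)(n+2)}.
\]
Since $F/z>n/4\ge1/\ell$, the interval $(z,\ell F)$ is nonempty. Let $c$ range over a fixed compact subinterval of positive length, and set $p=p_0+(n+1)c\beta$. Then $x_n=-c\beta$.

Suppose a pure Nash equilibrium exists. After $s$ successes in $k$ pulls the posterior mean of $\theta$ is $(s+1)/(k+2)$. By Lemma~\ref{lem:short}(a), for small $\beta$ a player acts myopically whenever her posterior mean is bounded away from $p_0$. By induction, both players pull $\aR$ in rounds $0,\dots,n-1$. In round $n$ a player with a success pulls $\aR$. Call a player a \emph{quitter} if she pauses in round $n$ after $n$ failures.

Let $Z$ be the event that Alice's first $n$ rewards are failures, so $\Pp(Z)=1/(n+1)$. Below, a player's reward means the expectation, restricted to $Z$, of her reward in excess of $p$. We use the inequalities
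\begin{equation}\label{eq:signs}
\frac1{2n+2}<p_0<\frac2{2n+3}.
\end{equation}
They show that $\aS$ is myopically better after $2n$ or more pulls without a success, and that $\aR$ is myopically better after at most $2n+1$ pulls that include a success.

\paragraph{Case 1: some player, say Alice, is a quitter.}
On $Z$, Bob learns from her pause that she had $n$ failures. By~\eqref{eq:signs} he pulls $\aR$ in round $n+1$ exactly when he has had a success on $\aR$. His reward in that round is $x_n-x_{2n}$ if he is a quitter, and $x_n-x_{2n+1}$ otherwise. The latter is larger, since $x_{2n}-x_{2n+1}=\E[\theta(1-\theta)^{2n}(\theta-p)]>0$.

Let Alice deviate on $Z$ by pulling $\aR$ in round $n$. In round $n+1$ she acts as she would have done, simulating the safe reward that she missed. Bob now sees an on-path history in which Alice had a success among her first $n$ pulls. By~\eqref{eq:signs} he pulls $\aR$ in round $n+1$ whatever his own rewards, and his reward is $x_n$. Alice's utility from the two rounds rises by at least
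\[
x_n-\beta\ell x_{2n}=\beta(\ell F-c)+O(\beta^2).
\]
For small $\beta$ this contradicts Lemma~\ref{lem:short}(b).

\paragraph{Case 2: neither player is a quitter.}
Both players pull $\aR$ in round $n$. In round $n+1$ each pulls $\aR$ exactly when she has had a success. Alice's reward in that round is $x_n-x_{n+1}=z+O(\beta)$. By~\eqref{eq:signs}, Bob's rule maximizes his reward in round $n+1$ on $Z$ among all rules based on his $n+1$ samples.

Let Alice deviate on $Z$ by pausing in rounds $n$ and $n+1$. Whatever Bob's response, his reward in round $n+1$ cannot rise. Her utility from the two rounds rises by at least
\[
-x_n-\beta(x_n-x_{n+1})=\beta(c-z)+O(\beta^2),
\]
which again contradicts Lemma~\ref{lem:short}(b). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:C}}
\label{apx:C}

Suppose a pure Nash equilibrium exists. We compute posterior means at the limiting parameters $\theta_{\aY}\in\{0,\frac23\}$ and $\E\theta_{\aY}=\frac47$. The true values differ from these by $O(\beta)$. By Lemma~\ref{lem:short}(a), any strict comparison of the limiting values determines the equilibrium action when $\beta$ is small.

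\paragraph{The first three rounds.}
Arm $\aX$ has prior mean $\frac23>\frac47$, so both players pull it in round $0$. Its mean becomes $\frac45$ after a success and $\frac25$ after a failure. In round $1$ a player therefore stays on $\aX$ after a success and moves to $\aY$ after a failure.

Condition on the event, of positive probability, that Alice stays and Bob moves. Given this event, $\theta_{\aX}\sim\mathrm{Beta}(4,2)$ and $\theta_{\aY}$ has its prior law. At the start of round $2$, Alice holds one further sample of $\aX$ and Bob holds one sample of $\aY$.

If Alice's sample is a success, she pulls $\aX$, because $\frac57>\frac47$. If Bob's sample is a failure, he pulls $\aX$, because $\frac23>\frac49$. The two remaining cases are nearly tied.
\begin{itemize}
\item After a failure, Alice has $\theta_{\aX}\sim\mathrm{Beta}(4,3)$. Her mean for $\aX$ exceeds her mean for $\aY$ by exactly $\beta/50$.
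\item After a success, Bob knows $\theta_{\aY}$. It exceeds his mean for $\aX$ by exactly $\beta/50$.
\end{itemize}
Say that a player \emph{reveals} if she pulls $\aY$ in her nearly tied case, and \emph{hides} otherwise. The round-$2$ action of a player who reveals identifies her sample. That of a player who hides carries no information.

\paragraph{The nearly tied decisions.}
For a player in her nearly tied case, let $W_j$ be the expectation of her largest posterior mean in round $3$ if she pulls arm $j$ in round $2$. Her best expected reward over the two rounds, starting with $j$, is the current mean of $j$ plus $\beta W_j$. By Lemma~\ref{lem:short}(b), her equilibrium choice maximizes this quantity up to $O(\beta^2)$.

For Alice, one more sample of $\aX$ moves its mean from $\frac47$ to $\frac58$ with probability $\frac47$, and to $\frac12$ otherwise. One sample of $\aY$ moves its mean to $\frac23$ with probability $\frac47$, and to $\frac49$ otherwise. If she sees one sample of each arm, the sample of $\aY$ alone decides which is better. Two samples of $\aY$ include a success with probability $\frac67\cdot\frac89=\frac{16}{21}$.

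For Bob, one sample of $\aX$ raises its mean to $\frac57$ with probability $\frac23$. Two samples raise it to $\frac34$ with probability $\frac{10}{21}$. In all other cases it falls below $\frac23$. This gives the following values.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Player & Opponent & $W_{\aX}$ & $W_{\aY}$\\
\midrule
Alice & hides & $\frac47\cdot\frac58+\frac37\cdot\frac47=\frac{59}{98}$ & $\frac47\cdot\frac23+\frac37\cdot\frac47=\frac{92}{147}$\\
Alice & reveals & $\frac{92}{147}$ & $\frac{16}{21}\cdot\frac23+\frac5{21}\cdot\frac47=\frac{284}{441}$\\
Bob & hides & $\frac23\cdot\frac57+\frac13\cdot\frac23=\frac{44}{63}$ & $\frac23$\\
Bob & reveals & $\frac{10}{21}\cdot\frac34+\frac{11}{21}\cdot\frac23=\frac{89}{126}$ & $\frac{44}{63}$\\
\bottomrule
\end{tabular}
\end{center}
For Alice, $W_{\aY}-W_{\aX}$ is $\frac1{42}>\frac1{50}$ if Bob hides, and $\frac8{441}<\frac1{50}$ if he reveals. So she reveals if and only if he hides. For Bob, $W_{\aX}-W_{\aY}$ is $\frac2{63}>\frac1{50}$ if Alice hides, and $\frac1{126}<\frac1{50}$ if she reveals. So he hides if and only if she hides. These two statements are incompatible. \hfill$\square$

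\subsection{Proofs of Theorem~\ref{thm:cycle} and Corollary~\ref{cor:index}}
\label{apx:index}

We choose $\alpha\le\frac13$ small in terms of $\beta$, and then $\varepsilon$ small in terms of $\alpha$ and $\beta$. Note that $\frac12<\eta<1<\xi$. Let Bob follow Algorithm~\ref{alg:pairs}. For each pair we show that Alice's utility is at most $0$, and is strictly negative if her first arm differs from Bob's. This proves both claims of the theorem. Rewards from $\aS$ act only as private randomness, so we may fix them and take Alice's strategy to be pure.

\paragraph{The pair $\{\aS,\aC\}$.}
Let $\theta$ be the mean of $\aC$ and $p=1-\eta\varepsilon$. If Alice never pulls $\aC$, her utility is $0$. If she first pulls it in round $t$, it equals
\[
\beta^t\Bigl(\E[\theta-p]+(1-\beta)\sum_{j\ge1}\beta^j\,\E[(\theta-p)A_{t+j}]\Bigr)
\le\beta^t\bigl(\eta-\xi+\beta\eta\bigr)\varepsilon<0,
\]
because $\theta-p\le\eta\varepsilon$ and $(1+\beta)\eta<\xi$.

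\paragraph{The pair $\{\aC,\aD\}$.}
From round $1$ on, Bob pulls an arm of largest true mean. If Alice begins with $\aC$, her utility is therefore at most $0$.

Suppose she begins with $\aD$, and call one minus a reward a \emph{loss}. In round $0$ her expected loss is $\varepsilon$ and Bob's is $\xi\varepsilon$. In round $1$ Bob's expected loss is $\xi\varepsilon^2$. Splitting according to Alice's first reward, hers is at least
\[
\min\{\alpha\varepsilon,\ (1-\varepsilon)\xi\varepsilon\}+\min\{(1-\alpha)\varepsilon,\ \xi\varepsilon^2\}=\alpha\varepsilon+\xi\varepsilon^2 .
\]
Her utility is at most $(\xi-1-\beta\alpha)\varepsilon<0$.

\paragraph{The pair $\{\aD,\aS\}$, when Alice begins with $\aS$.}
This is a one-armed instance. After division by $\varepsilon$, Alice's utility is $g\,\E_1[\Lambda_0]-h\,\E_\alpha[\Lambda_0]$, where
\[
g=\Bigl(1-\frac{\varepsilon}{1-\alpha}\Bigr)\eta,\qquad h=1-\frac{\eta\varepsilon}{1-\alpha}.
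\]
Since $|\Lambda_0|\le L$, replacing $(g,h)$ by $(\eta,1)$ changes this by $O(L\varepsilon)$. We make that replacement in this paragraph.

Bob pulls $\aD$ until his first failure, so his reward in round $t$ in excess of the safe mean is $\eta-\alpha^t$ in these units. If Alice pulls $\aS$ in round $1$, then in round $2$ she knows only Bob's first reward, and her excess in that round is at most $\eta-\alpha$. If she pulls $\aD$ in round $1$, her discounted excess over rounds $1$ and $2$ is at most $\beta(\eta-1)+\beta^2\eta$. This is at most $\beta^2(\eta-\alpha)$, because $1-\eta\ge\beta(1-\alpha)/2\ge\beta\alpha$. In every later round her excess is at most $\eta$. Her utility is thus at most
\[
(1-\eta)-\beta(\eta-\alpha)+\beta^2(\alpha^2-\alpha)+L\alpha^3+O(L\varepsilon)
=-\frac{\beta^2\alpha}{2}+\beta^2\alpha^2+L\alpha^3+O(L\varepsilon),
\]
which is negative by the choice of $\alpha$ and $\varepsilon$.

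\paragraph{The pair $\{\aD,\aS\}$, when Alice begins with $\aD$.}
We return to the exact weights $g$ and $h$. When $\theta=1$, Bob copies forever, so
\[
\Lambda_0=-(1-\beta)\sum_t\beta^t(1-A_t).
\]
Suppose that in this state Alice first pauses in round $n\ge1$. Modify her strategy so that she pulls $\aD$ forever from the history at which this pause occurs. This raises $\E_1[\Lambda_0]$ by at least $(1-\beta)\beta^n$. The history has probability at most $\alpha$ when $\theta=\alpha$, so $\E_\alpha[\Lambda_0]$ changes by at most $2L\alpha\beta^n$. For small $\alpha$ the modification raises her utility.

We may therefore assume that Alice pulls $\aD$ until she sees an own failure or a pause by Bob. Then $\E_1[\Lambda_0]=0$. For $\theta=\alpha$, let $N_A,N_B\ge1$ be the positions of the first failures in the two players' reward sequences for $\aD$. These are independent and identically distributed. Put
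\[
M_A=\min(N_A,N_B+1),\qquad M_B=\min(N_B,N_A+1).
\]
Alice pulls $\aD$ in every round $t<M_A$. Among the rounds $t\le M_A$, Bob pulls $\aD$ exactly in those with $t<M_B$. Each later pull of $\aD$ by Bob comes one round after a pull of $\aD$ by Alice in a round $t\ge M_A$. Hence
\[
\Lambda_0\ge\sum_{t<M_A}\beta^t-\sum_{t<M_B}\beta^t .
\]
The right side has mean zero by symmetry. So $\E_\alpha[\Lambda_0]\ge0$ and Alice's utility is at most $0$. This proves Theorem~\ref{thm:cycle}.

\paragraph{No index.}
In round $0$ an index depends only on the arm's prior, once $\beta$ and $\lambda$ are fixed. Denote it by $J$. Suppose the index rule is optimal on all three pairs, with each pair listed in both orders. Theorem~\ref{thm:cycle} then forces $J(\aS)>J(\aC)>J(\aD)>J(\aS)$, which is impossible. \hfill$\square$

\end{document}
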